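# The Optimal Time to Detect Two Symmetric Communities from Quantized Gossip Dynamics Depends on the Arithmetic of the Averaging Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long gossip dynamics with stubborn agents must be observed before communities can be detected. The network has two equal assortative communities, a fraction $\gamma$ of the agents hold stubborn states $\pm1$, and the process is stationary. States are sampled and quantized at a resolution that is arbitrarily fine but fixed as the network grows. In the large-network limit, linear time averaging needs order $1/\gamma$ interactions per agent as $\gamma\to0$. We show that the optimum over all algorithms depends on the arithmetic of the averaging weight $q$. It is $\gamma^{-\beta_1+o(1)}$ if $\log q/\log(1-q)$ is rational, and $\gamma^{-\beta_0+o(1)}$ for every other algebraic $q$ and for almost every $q$. The exponents are explicit and satisfy $\beta_0<\beta_1\le1$. Hence time averaging can be improved by a polynomial factor at every rational $q\ne1/2$, and the optimal exponent is nowhere continuous in $q$. For a residual set of weights, no exponent exists.

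## I. INTRODUCTION

Community detection from dynamical data asks for the groups of a network when only the states of its nodes are visible. Blind methods answer this question using covariances across many trajectories [4], [5]. Xing, He, Fang, and Johansson [1] showed that one trajectory suffices for gossip dynamics with stubborn agents and block interaction probabilities. Their algorithm compares each agent's time average with the mean of all these averages.

Later work extended the sufficient conditions. The journal version [2] allows a general averaging weight $q$, bounds the sample size of time averaging, and notes that the method tolerates sampled and noisy states. The paper [3] proves almost exact recovery over stochastic block models, from time averages when stubborn influence is large and from transient states when it is small. Averaging protocols without stubborn agents are analyzed in [6]. These results do not determine how much faster another algorithm could be.

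In this paper we answer that question for symmetric communities with few stubborn agents. The weight $q$ is fixed at $1/2$ in [1], and it does not affect the stationary means used in [1], [2]. Nevertheless, the optimal observation time depends discontinuously on it.

All results concern a stationary process observed at finite resolution. The network size tends to infinity first, and then the stubborn fraction $\gamma$ tends to zero. The contributions are the following.

1. We prove a lower bound for all algorithms and all weights, and a polynomially larger one when $\log q/\log(1-q)$ is rational.

2. We match these bounds in the exponent, for every algebraic weight and almost every real weight, by averaging a suitable function of each state. We also show that some restriction on the weight is necessary.

Several tools come from earlier work. The limit model uses the backward exploration method for particle systems [12]. Its labels form a broadcast process, for which we use the cluster representation of [10]. Our two regimes resemble reconstruction from a census and from a full configuration [11]. The lattice/non-lattice distinction is classical for the smoothing transform [9], and self-similar opinion distributions appear in [7], [8]. The arithmetic inputs are Evertse's theorems on sums of units [13] and a Wronskian argument in the style of [14].

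**Notation and definition.** Put $r=1-q$ and $\ell=\log(1/\gamma)$. Positive constants $c,C$ may depend on fixed parameters, but not on $\gamma$, $n$, or the observation time. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and for random variables it refers to their laws. Recall that $H^2$ is jointly convex and subadditive over products, and that $\mathrm{TV}^2\le H^2\le\mathrm{KL}$.

Section II formulates the problem, Section III states the results, Section IV evaluates them, and Section V concludes. Proofs are in the Appendix.

## II. PROBLEM FORMULATION

There are $n$ agents with labels $\sigma_i\in\{+1,-1\}$. At each step, a pair $\{i,i'\}$ is activated with probability $2w_s$ if the labels agree and $2w_d$ otherwise, where $n^2(w_s+w_d)=2$. With the remaining probability nothing happens. A regular member $i$ of the pair updates by
$$x_i(t+1)=q\,x_i(t)+r\,x_{i'}(t),$$
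and stubborn agents never update. One *time unit* is $n/2$ steps, so each agent has about one interaction per unit.

**Assumption 1.**
(i) Both communities have $n/2$ agents and equally many stubborn agents. The stubborn fraction tends to $\gamma\in(0,1/2)$ as $n\to\infty$. A stubborn agent $i$ has state $\sigma_i$.
(ii) The parameters $q\in(0,1)$ and $\lambda=(w_s-w_d)/(w_s+w_d)\in(0,1)$ are fixed.
(iii) The labels of the regular agents form a uniformly random balanced assignment. Given the labels, the process has its unique stationary law [2, Theorem 1].

**Assumption 2.** A *sensor* of duration $T$ consists of finitely many sampling times in $[0,T]$ and a finite partition of $[-1,1]$ into intervals. It may depend on $q,\lambda,\gamma$, but not on $n$. It records the interval occupied by every regular agent at every sampling time. An algorithm may use all records jointly, and knows $q,\lambda,\gamma$ and the stubborn agents.

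**Remark 1.** Exact observation of every step reveals which pairs interact, as noted in [1, Remark 1]. Our lower bounds do not cover that situation. They do hold uniformly over the sampling rate and precision in Assumption 2.

Both assumptions are in force throughout. The *error* of an algorithm is the expected fraction of misclassified regular agents, up to exchanging the two labels, as $n\to\infty$. Lower bounds refer to the lower limit, and upper bounds to the upper limit.

**Problem.** Let $T^*(\gamma)$ be the infimum of the durations $T\ge1$ for which some sensor and algorithm have error at most $1/4$. Find the growth exponent of $T^*(\gamma)$ as $\gamma\to0$.

## III. MAIN RESULTS

### A. Model Analysis

Consider the infinite binary tree in which each node has an *own child* and a *partner child*. A node $u$ reached by $m$ own steps and $j=j(u)$ partner steps has *type* $(m,j)$ and *weight* $\omega(u)=q^mr^j$.

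The root has label $\sigma$. An own child copies its parent's label. A partner child copies it with probability $\lambda$, and otherwise takes a fresh uniform label. The *root cluster* consists of the nodes joined to the root by copying steps, so it contains $u$ with probability $\lambda^{j(u)}$.

Each partner child is independently *marked* with probability $\gamma$, which represents a meeting with a stubborn agent. A mark is *topmost* if no strict ancestor is marked. Define
$$X_\sigma=\sum_{u\text{ topmost mark}}\sigma_u\,\omega(u),\tag{1}$$
and let $\mu_\sigma$ be its law. The weights in (1) sum to at most one, and $\mu_-$ is the reflection of $\mu_+$. Splitting at the root gives
$$X_\sigma\overset{d}{=}qX_\sigma+rY_\sigma,\tag{2}$$
with independent terms on the right. To sample the law $\pi_\sigma$ of $Y_\sigma$, choose a label $\sigma'$ equal to $\sigma$ with probability $(1+\lambda)/2$. Then output $\sigma'$ with probability $\gamma$, and a sample of $\mu_{\sigma'}$ otherwise.

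Let $X_\sigma(\tau)$ start from $\mu_\sigma$ and jump at rate one from $x$ to $qx+rY$, with independent $Y\sim\pi_\sigma$. By (2), this process is stationary.

**Theorem 1 (Large-network limit).** Given their labels, the states of two distinct regular agents at finitely many fixed times converge in law to independent copies of the corresponding processes $X_\sigma(\cdot)$.

Define $a,b\in(0,1)$ and two exponents by
$$q^a+\lambda r^a=1,\qquad q^b+\lambda^2r^b=1,$$
$$\beta_0=1-b,\qquad\beta_1=\min\{1,\,2-2a\}.$$
The Cauchy–Schwarz inequality gives $1\le(q^{2a-1}+\lambda^2r^{2a-1})(q+r)$. Equality would force $q^{a-1}=\lambda r^{a-1}$ and hence $a=1$. Therefore
$$b>2a-1\quad\text{and}\quad\beta_0<\beta_1.\tag{3}$$

Call $q$ *resonant* if $\log q/\log r$ is rational. Resonant weights are algebraic and dense in $(0,1)$. Comparing denominators shows that $1/2$ is the only rational one.

**Theorem 2 (Lower bounds).** Fix $\eta>0$. If $T\le\gamma^{-\beta_0+\eta}$, then every sensor and algorithm have error at least $1/2-o(1)$ as $\gamma\to0$. If $q$ is resonant, the same holds for $T\le\gamma^{-\beta_1+\eta}$.

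**Remark 2.** A mark displaces the state by $\pm q^mr^j$, and its sign has correlation $\lambda^j$ with the agent's label. Without resonance, the size of the displacement determines $j$, so reliable displacements can be singled out. With resonance, reliable and unreliable displacements have equal sizes.

### B. Community Detection Algorithm

The following algorithm stores one number per agent.

> **Algorithm 1 (Score averaging).**
> **Input:** an odd function $f$ and an integer $T$.
> 1. At times $0,\dots,T-1$, round each regular state to a grid of mesh $\gamma^4$.
> 2. For each agent, sum $f$ over its rounded states.
>
> **Output:** the signs of these sums.

To use Remark 2, we must rule out that several unreliable displacements add up to nearly a reliable one. Call $q^mr^j$ a *monomial* of type $(m,j)$ and degree $m+j$.

**Definition 1.** The weight $q$ is *separated* if for every $k$ and $\eta>0$ there is an $A$ such that the following holds for all large $d$. Whenever $v,u_1,\dots,u_{k'}$ are monomials of degree at most $d$, with $k'\le k$ and
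$$|v\pm u_1\pm\dots\pm u_{k'}|\le e^{-\eta d}v,$$
the type of some $u_l$ is within $A$ of the type of $v$ in both coordinates.

**Theorem 3.** Every non-resonant algebraic weight is separated, and so is almost every weight.

**Theorem 4 (Performance of Algorithm 1).** Fix $\eta>0$. For every $q$ there is a score $f$, depending on $q,\lambda,\gamma,\eta$, for which Algorithm 1 has error $o(1)$ when $T\ge\gamma^{-\beta_1-\eta}$. If $q$ is separated, there is a score for which $T\ge\gamma^{-\beta_0-\eta}$ suffices.

The first score is a linear or clipped linear function. The second is a pair of narrow bumps at $\pm v$, for one well-chosen monomial $v$. We can now state the main result.

**Theorem 5 (Optimal observation time).** Suppose Assumptions 1 and 2 hold, and put $\beta(\gamma)=\log T^*(\gamma)/\log(1/\gamma)$. As $\gamma\to0$:

(i) For every $q$, $\ \beta_0\le\liminf\beta(\gamma)\le\limsup\beta(\gamma)\le\beta_1$.

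(ii) For resonant $q$, $\ \beta(\gamma)\to\beta_1$.

(iii) For non-resonant algebraic $q$, and for almost every $q$, $\ \beta(\gamma)\to\beta_0$.

(iv) For $q$ in a dense $G_\delta$ set, $\ \liminf\beta(\gamma)=\beta_0$ and $\limsup\beta(\gamma)=\beta_1$.

The sets in (ii) and (iii) are dense, and $\beta_0<\beta_1$ are continuous functions of $q$. So the optimal exponent is discontinuous at every weight where it exists. For comparison, the rule of [1] has exponent one at all weights.

**Theorem 6 (Linear time averaging).** Consider the rule that compares each agent's exact average over all steps in $[0,T]$ with the mean of these averages. Let $\gamma\to0$ and $T\to\infty$. Its error tends to $1/2$ if $\gamma T\to0$, and to $0$ if $\gamma T\to\infty$.

## IV. NUMERICAL EXAMPLES

The table evaluates the formulas of Theorem 5 at two resonant weights $q_0$.

| $q_0$ | $w_s/w_d$ | Exponent at $q_0$ | Limit along rational $q\to q_0$, $q\neq q_0$ |
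|---|---|---|---|
| $1/2$ | 2 | 1 | 0.848 |
| $1/2$ | 3 | 0.830 | 0.678 |
| $(\sqrt5-1)/2$ | 2 | 1 | 0.800 |
| $(\sqrt5-1)/2$ | 3 | 0.704 | 0.609 |

In the first row, the rule of [1] has the optimal exponent at $q=1/2$. At all other rational weights close enough to $1/2$, it loses a factor of at least $\gamma^{-0.15}$ as $\gamma\to0$.

## V. CONCLUSION

For stationary symmetric communities observed at finite resolution, we found the optimal time exponent at all algebraic weights and at almost all weights. The results concern the fraction of errors and are asymptotic. The optimal scores use the model parameters, and for non-resonant algebraic weights the proof gives no effective bound on how small $\gamma$ must be. Unequal communities and resolution growing with $n$ remain to be studied.

## APPENDIX

Throughout, $\gamma$ is small enough in terms of the fixed parameters.

### A. Basic Estimates

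Let $\mathcal S$ be a set of nodes, none an ancestor of another. Then
$$\sum_{\mathcal S}\omega(u)\le1,\qquad\sum_{\mathcal S}\lambda^{j(u)}\omega(u)^a\le1,\qquad\sum_{\mathcal S}\lambda^{2j(u)}\omega(u)^b\le1.\tag{4}$$
Indeed, each sum is the probability that a suitable random descending path meets $\mathcal S$. Equality holds if every infinite path meets $\mathcal S$.

**Lemma 1.**
(i) $c\gamma\le\mathbb EX_+\le C\gamma$ and $\mathbb EX_+^2\le C\gamma$. Hence $\mathbb Ee^{tX_\pm}\le e^{C\gamma|t|}$ for $|t|\le1$.

(ii) $|\mathbb Ee^{i\xi X_\pm}|\le(1+\xi^2)^{-c\gamma}$, with $c$ locally uniform in $q$. In particular, $\mu_\pm$ have no atoms.

(iii) Build $X_+$ and $X_-$ from the same randomness. Then $X_+-X_-=2U\ge0$. For $s\in(a,1)$, $U^s$ is at most the sum of $\omega(z)^s$ over marks $z$ in the root cluster, and this sum has mean at most $C\gamma$.

*Proof.* (i) By (2), $\mathbb EX_+=\lambda\gamma/(1-\lambda+\lambda\gamma)$ and $(1-q^2)\operatorname{Var}X_+\le r^2(\mathbb EX_+^2+\gamma)$. Now use $1-q^2-r^2=2qr>0$.

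(ii) Let $g(\xi)$ be the modulus in question. By (2),
$$g(\xi)\le g(q\xi)\Big[(1-\gamma)g(r\xi)+\gamma\sqrt{1-(1-\lambda^2)\sin^2(r\xi)}\Big].\tag{5}$$
This gives $g(\xi)\le e^{-c\gamma\xi^2}$ for $|\xi|\le1$. Since $g(\xi)\le g(q\xi)$, we get $g(\xi)\le e^{-c\gamma}$ for all $|\xi|\ge\min\{q,r\}$. So for $|\xi|\ge1$ the bracket is at most $e^{-c\gamma}$, with a smaller $c$. Iterating (5) proves the claim.

(iii) The variable $U$ is the total weight of the topmost marks in the root cluster. The mean of the stated sum is at most $\gamma\sum_{h\ge0}(q^s+\lambda r^s)^h$. ∎

For $\gamma^2\le\varepsilon<1$, let $\mathcal T_\varepsilon$ be the finite tree obtained by stopping at the first nodes of weight less than $\varepsilon$. Its leaves have weights in $[c\varepsilon,\varepsilon)$ summing to one. It has at most $C/\varepsilon$ nodes, depth at most $C\ell$, and at most $C\ell^2$ types.

Call a leaf *live* if neither it nor any ancestor is marked. Then
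$$X_\sigma=B_\sigma+R_\sigma,\qquad R_\sigma=\sum_{u\text{ live}}\omega(u)X_u,\tag{6}$$
where $B_\sigma$ is the part of (1) inside $\mathcal T_\varepsilon$. Given the marks and labels in $\mathcal T_\varepsilon$, the $X_u$ are independent with laws $\mu_{\sigma_u}$. Lemma 1(i) gives
$$\mathbb Ee^{\pm R_\sigma/\varepsilon}\le e^{C\gamma/\varepsilon}.\tag{7}$$
The leaves that are not live have expected total weight at most $C\gamma\ell$. So Markov's inequality gives
$$\mathbb P\{\text{fewer than }1/(2\varepsilon)\text{ leaves are live}\}\le C\gamma\ell.\tag{8}$$

### B. Proof of Theorem 1, and a Reduction

Extend the stationary process to negative times, fix $L>0$, and explore backwards from the last observation time to time $-L$. Initially the two given agents are active. A regular agent becomes active when it meets an active one.

The number of active agents is dominated by a branching process whose second moment is bounded in $n$. So two active agents meet with probability $O(1/n)$, and the explored history converges to two independent finite trees of time lines. Each line has interactions at rate one. Each partner independently has the same label with probability $(1+\lambda)/2$, and is stubborn with probability $\gamma$.

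An observed state is a convex combination of stubborn states and the states of active agents at time $-L$. Weight passes to stubborn agents at mean rate $r\gamma$, so the states at time $-L$ have expected total weight at most $e^{-r\gamma L}+o(1)$. Replace them by independent samples of $\mu_\pm$, according to their labels. This changes each observed state by at most $2e^{-r\gamma L}+o(1)$ in mean.

In the limit trees, attach a subtree to every partner, stubborn or not, and induct on the resulting finite shape. By (2), a line with label $\sigma$ keeps the law $\mu_\sigma$ and receives independent partner states with law $\pi_\sigma$. Letting $n\to\infty$ and then $L\to\infty$ proves Theorem 1. ∎

Call an odd function $f$ *admissible* if $|f|\le1$ on $[-1,1]$, its Lipschitz constant is at most $1/\gamma$, and $\Delta:=\mathbb Ef(X_+)>\gamma^2$. Put $J(f)=\Delta^2/\mathbb Ef(X_+)^2$.

**Lemma 2.**
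(i) Every sensor of duration $T$ and every algorithm have error at least
$$\tfrac12-\tfrac12\sqrt{(1+T)H^2(\mu_+,\mu_-)+2\gamma T}.$$
(ii) For admissible $f$, Algorithm 1 has error at most $C\ell/(TJ(f))$.

*Proof.* (i) An agent's record takes values in a finite set. Let $n_r$ be the number of regular agents, and $N_\sigma(y)$ the number with label $\sigma$ and record $y$. By Theorem 1, Lemma 1(ii), and Chebyshev's inequality, $2N_\sigma(y)/n_r\to P_\sigma(y)$ in probability. Here $P_\sigma$ is the law of the record of $X_\sigma(\cdot)$.

The pairs (label, record) are exchangeable. Given all records and all counts $N_\pm(y)$, the labels are therefore uniform subject to these counts. For any estimate $\hat\sigma$, the overlap $n_r^{-1}\sum_i\hat\sigma_i\sigma_i$ then has conditional variance at most $2/n_r$. Its conditional mean has modulus at most
$$n_r^{-1}\sum_y|N_+(y)-N_-(y)|\longrightarrow\mathrm{TV}(P_+,P_-).$$
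So the error is at least $(1-\mathrm{TV}(P_+,P_-))/2$.

The path of $X_\sigma(\cdot)$ is determined by its initial state, its jump times, and its partner states. Conditioning on the jump times gives
$$\mathrm{TV}(P_+,P_-)^2\le H^2(\mu_+,\mu_-)+TH^2(\pi_+,\pi_-).$$
Finally, convexity gives $H^2(\pi_+,\pi_-)\le H^2(\mu_+,\mu_-)+2\gamma$.

(ii) Run a second copy of $X_+(\cdot)$ with the same jumps and an independent initial state. At time $\tau$ the copies differ by at most $2e^{-r\tau}$ in mean. Hence
$$|\operatorname{Cov}(f(X_+(0)),f(X_+(\tau)))|\le\min\{\mathbb Ef(X_+)^2,\ 2\gamma^{-1}e^{-r\tau}\}.$$
Since $\mathbb Ef(X_+)^2\ge\gamma^4$, the average of $T$ scores has variance at most $C\ell\,\mathbb Ef(X_+)^2/T$. Rounding changes this average by at most $\gamma^3\le\Delta/2$. Chebyshev's inequality, symmetry, and Theorem 1 finish the proof. ∎

### C. Proof of Theorem 2

We first show that a large sum hides any one of its terms.

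**Lemma 3.** Fix $\eta,C_0>0$. Let $S$ be a sum of at least $\gamma^{-1-\eta/2}$ independent variables, each with law $\mu_+$ or $\mu_-$. Let $Z$ be one more such variable. Then $H(S+tZ,S)\le C\gamma$ for $|t|\le C_0$.

*Proof.* Consider a block of $\lceil K/\gamma\rceil$ summands, with $K$ a large constant. By Lemma 1, its sum has uniformly exponential tails and a characteristic function bounded by $(1+\xi^2)^{-3}$. So its density $p_0$ has three uniformly bounded derivatives.

The Landau–Kolmogorov inequality on a half-line states that $\|G^{(k)}\|_\infty\le C\|G\|_\infty^{1-k/4}\|G^{(4)}\|_\infty^{k/4}$ for $k\le4$. Applied to the two tail functions, it gives
$$A(y):=\sup_{|x-y|\le1}\big(|p_0'(x)|+|p_0''(x)|\big)\le Ce^{-|y|/4}.$$
Since $p_0\ge0$, Taylor's formula with step $-p_0'(y)/A(y)$ gives $p_0'(y)^2\le2A(y)p_0(y)$. Thus the Fisher information $\int p_0'^2/p_0$ is at most $C$.

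Put $M=\lceil8/\eta\rceil$, and form $M$ groups of at least $c\gamma^{-\eta/2}$ blocks each. Unused summands can be dropped, because convolution does not increase $H$. The logarithmic derivative of a group's density is the conditional expectation of the average of those of its blocks. So each group has Fisher information at most $I=C\gamma^{\eta/2}$, as in [15].

Let $p$ be the density of the sum of all groups. For $k\le M$, the ratio $p^{(k)}/p$ is the conditional expectation of the product of the logarithmic derivatives of $k$ groups. Hence
$$\int(p^{(k)})^2/p\le I^k,\qquad\|p^{(M)}\|_1\le I^{M/2}\le C\gamma^2.$$
By Taylor's formula, adding $tZ$ changes the density to $p+g+e$, where
$$g=\sum_{k=1}^{M-1}\frac{(-t)^k\,\mathbb EZ^k}{k!}\,p^{(k)},\qquad\|e\|_1\le C\gamma^2.$$
Since $|\mathbb EZ^k|\le C\gamma$ for all $k\ge1$, we have $\int g^2/p\le C\gamma^2$. Use $(\sqrt y-\sqrt x)^2\le\min\{|y-x|,(y-x)^2/x\}$, and split according to whether $|g|\ge|e|$. This gives $H^2\le4\int g^2/p+2\|e\|_1\le C\gamma^2$. ∎

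Let $\kappa_1=1-\beta_1=\max\{0,2a-1\}$. Put $\kappa=\kappa_1$ if $q$ is resonant and $\kappa=b$ otherwise, so that $\kappa_1\le\kappa<1$. By Lemma 2(i) and (3), it suffices to prove that for each small $\eta>0$,
$$H^2(\mu_+,\mu_-)\le C\gamma^{1-\kappa-3\eta}.\tag{9}$$
We work in $\mathcal T_\varepsilon$ with $\varepsilon=\gamma^{1+\eta}$.

*Step 1: label sums.* Let $\mathcal S\subset\mathcal T_\varepsilon$ consist of nodes of equal weight $\omega$, and put $D=\sum_{\mathcal S}\sigma_u$. Grouping pairs by their last common ancestor gives
$$\mathbb ED^2\le\sum_zd_z^2,\qquad d_z=\sum_{u\in\mathcal S\text{ at or below }z}\lambda^{j(u)-j(z)}.$$
By (4) in the subtree of $z$, $d_z\le(\omega(z)/\omega)^a$. If $d_z\neq0$ then $\omega\le\omega(z)\le1$, so $d_z^2\le\omega(z)\,\omega^{-1-\kappa_1}$. The weights on each level sum to at most one. Therefore
$$\mathbb ED^2\le C\ell\,\omega^{-1-\kappa_1}.\tag{10}$$

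Suppose the nodes of $\mathcal S$ also share a type $(m,j)$, and let $N_z$ of them lie at or below $z$. The third inequality of (4) gives $d_z^2=N_z^2\lambda^{2(j-j(z))}\le N_z\omega^{-b}$. Since $\sum_zN_z\le C\ell|\mathcal S|$,
$$\mathbb ED^2\le C\ell|\mathcal S|\,\omega^{-b}.\tag{11}$$

Partition the partner children in $\mathcal T_\varepsilon$ into *classes*: by weight if $q$ is resonant, and by type otherwise. In the resonant case, write $q=\zeta^k$ and $r=\zeta^{k'}$ with $k,k'$ coprime. The total weight of the nodes of weight $\zeta^h$ is the probability that a renewal process with steps $k,k'$, taken with probabilities $q,r$, visits $h$. By the renewal theorem this has a positive limit. A class of weight $\omega$ has one member for each node of weight $\omega/r$, so every nonempty class has $|\mathcal S|\ge c/\omega$.

In both cases, (10) or (11) now shows that every class satisfies
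$$\mathbb ED^2\le C\ell|\mathcal S|\,\varepsilon^{-\kappa}.\tag{12}$$

*Step 2: erasing the leaf labels.* Define $X_\sigma^\circ$ as in (6), but give the live leaves fresh uniform labels. Condition on the marks and on both sets of labels. The two conditional laws differ only through the numbers of positive live leaves of each weight.

Let $F$ be the number of single label changes needed to match these numbers. Marks are independent of labels, so (10) applies to the live leaves of each weight. The fresh label sums have variance at most $C/\varepsilon$. Thus $\mathbb EF^2\le\ell^C\varepsilon^{-1-\kappa_1}$.

Outside the event in (8), some weight is shared by at least $c/(\varepsilon\ell^2)\ge\gamma^{-1-\eta/2}+1$ live leaves. To change one label, delete that leaf's term and insert a new one. Ratios of leaf weights are bounded, so by Lemma 3 this costs at most $C\gamma$ in Hellinger distance. The triangle inequality and convexity give
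$$H^2(X_\sigma,X_\sigma^\circ)\le C\gamma^2\mathbb EF^2+C\gamma\ell\le C\gamma^{1-\kappa-3\eta}.\tag{13}$$

*Step 3: the marks.* Let $O_\sigma$ list the numbers of positive and negative topmost marks in each class. It determines $B_\sigma$. It also determines the number of live leaves of each weight, because the subtree removed by a mark depends only on the mark's weight. Hence $H(X_+^\circ,X_-^\circ)\le H(O_+,O_-)$.

Expose the classes in order of decreasing weight. Condition on all labels and on the marks in earlier classes. The two counts in a class $\mathcal S$ are then independent $\mathrm{Bin}(n_\pm,\gamma)$ variables. Here $n_\pm$ counts the nodes of $\mathcal S$ with label $\pm$ and no marked strict ancestor.

Let $Q$ be the law under which all counts are independent, with distribution $\mathrm{Poi}(\gamma|\mathcal S|/2)$ in class $\mathcal S$. We have
$$\mathrm{KL}\big(\mathrm{Bin}(N,\gamma)\,\|\,\mathrm{Poi}(y)\big)\le N\gamma^2+(N\gamma-y)^2/y.$$
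Indeed, the divergence splits exactly through $\mathrm{Poi}(N\gamma)$, and $\mathrm{KL}(\mathrm{Bin}(1,\gamma)\|\mathrm{Poi}(\gamma))\le\gamma^2$.

If $L$ nodes of $\mathcal S$ have a marked strict ancestor, then $\big|n_\pm-|\mathcal S|/2\big|\le|D|/2+L$. Also $\mathbb EL^2\le|\mathcal S|\,\mathbb EL\le C\gamma\ell|\mathcal S|^2$. The chain rule, convexity, and (12) yield
$$\mathrm{KL}(O_\sigma\|Q)\le C\ell\sum_{\mathcal S}\big(\gamma^2|\mathcal S|+\gamma\varepsilon^{-\kappa}\big)\le C\gamma^{1-\kappa-2\eta}.$$
The law $Q$ does not depend on $\sigma$. Together with (13) and the triangle inequality, this proves (9). ∎

### D. Proof of Theorem 3

*Algebraic weights.* We use two results of Evertse [13, Theorems 1 and 2]. Fix a real number field, a finite set $S$ of places containing the infinite ones, and a number of terms.

- **(E1)** Up to scaling, only finitely many tuples of $S$-units have sum zero and no vanishing proper nonempty subsum.
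- **(E2)** For every $\delta>0$ there is $c>0$ with the following property. If algebraic integers $x_l$ are $S$-units and no nonempty subsum vanishes, then $|\sum_lx_l|\ge c\|x\|^{-\delta}\max_l|x_l|$. Here $\|x\|$ is the largest modulus of a conjugate of any $x_l$.

Choose a positive integer $N$ such that $Nq$ is an algebraic integer. Choose $S$ so that $N,q,r$ are $S$-units. Multiplying monomials of degree at most $d$ by $N^d$ gives algebraic integers with $\|x\|\le e^{Cd}$. By (E2), a signed sum of at most $k+1$ such monomials with no vanishing subsum has modulus at least $ce^{-\eta d/2}$ times its largest term.

Take a sum as in Definition 1, and remove minimal vanishing subsums until none is left. For large $d$, the preceding bound shows that $v$ cannot remain. So $v$ belongs to a minimal vanishing subsum, together with some $u_l$. By (E1), $u_l/v$ lies in a fixed finite set. Since $q$ is non-resonant, this ratio determines the difference of the types, which is therefore bounded.

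*Almost every weight.* Regard $q$ as a variable in a compact interval $I\subset(0,1)$. For functions $e_l=q^{m_l}(1-q)^{j_l}$ with integer exponents, differentiation shows that the Wronskian has the form
$$W(e_1,\dots,e_h)=e_1\cdots e_h\,(qr)^{-h(h-1)/2}P(q).\tag{14}$$
Here $P$ is an integer polynomial of degree at most $h(h-1)/2$. It is nonzero when the $e_l$ are linearly independent.

Take $A=k^2$, and consider a sum in which no $u_l$ has type within $A$ of that of $v$. Divide by $v$ to obtain $F=1+\sum_l\pm u_l/v$.

The constant $1$ is not in the span of the functions $u_l/v$. Otherwise $1=\sum_{l\le h}c_le_l$ for a linearly independent subfamily, with all $c_l\ne0$. Then $W(1,e_2,\dots,e_h)=c_1W(e_1,\dots,e_h)$. By (14), $e_1$ is a ratio of polynomials of degree at most $k^2$. So both its exponents have modulus at most $A$, a contradiction.

Now choose a basis $e_1,\dots,e_h$ of the span from among the $u_l/v$. Then
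$$W(F,e_1,\dots,e_h)=W(1,e_1,\dots,e_h)\not\equiv0.$$
Expand the left side along the column of $F$, and use $|e_l^{(t)}|\le Cd^te_l$ on $I$. This gives
$$|P(q)|\le Cd^C\max_{t\le k}|F^{(t)}(q)|\tag{15}$$
for a nonzero integer polynomial $P$ of degree at most $k^2$.

Each $F^{(t)}$ is a rational function of degree $O(d)$, so it has $O(d)$ monotone pieces on $I$. The set where $|F^{(t)}|\le x$ and $|F^{(t+1)}|>\sqrt x$ therefore has measure at most $Cd\sqrt x$. Iterate this from $x=e^{-\eta d}$. Outside a set of measure $Ce^{-cd}$, the inequality $|F|\le e^{-\eta d}$ then implies $|P|\le Ce^{-cd}$, by (15).

The leading coefficient of $P$ has modulus at least one, so this last inequality holds only within an exponentially small distance of a root. Thus $\{|F|\le e^{-\eta d}\}$ has measure at most $Ce^{-cd}$. There are only polynomially many choices of $F$ for each $d$. Apply the Borel–Cantelli lemma, and then let $k,\eta,I$ range over countable families. ∎

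### E. Proof of Theorem 4

By Lemma 2(ii), it suffices to find admissible scores with $J(f)\ge\gamma^{\beta+7\eta}$ for every small $\eta$, where $\beta$ is the claimed exponent. The score $f(x)=x$ has $J(f)\ge c\gamma$ by Lemma 1(i). This covers the case $\beta_1=1$.

For the other scores, put
$$\varepsilon=\gamma^{1-\eta},\qquad\rho=\gamma^{1-2\eta},\qquad v_0=\gamma^{1-3\eta},\qquad k=\lceil4/\eta\rceil.$$
Couple $X_\pm$ as in Lemma 1(iii). Let $\Omega$ be the event that $\mathcal T_\varepsilon$ has at most $k$ marks and $|R_\pm|\le\rho$. By (7),
$$\mathbb P(\Omega^c)\le(C\gamma^\eta)^k+Ce^{-\gamma^{-\eta}}\le C\gamma^4.$$

For a partner child $u\in\mathcal T_\varepsilon$, let $G_u$ be the event that $u$ is in the root cluster and is the only mark in $\mathcal T_\varepsilon$. These events are disjoint, and
$$\mathbb P(G_u)\ge\tfrac12\gamma\lambda^{j(u)},\qquad|X_\pm\mp\omega(u)|\le\rho\ \text{ on }G_u\cap\Omega.\tag{16}$$

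*The clipped score.* Let $f(x)=\max\{-1,\min\{1,x/\rho\}\}$. Then $f(X_+)\ge f(X_-)$ always. Apply (16) to the partner children of the leaves of $\mathcal T_{v_0}$, whose weights exceed $2\rho$. By the equality case of (4), their values $\lambda^{j(u)}$ sum to at least $\lambda v_0^{-a}$. Hence $\Delta\ge c\gamma v_0^{-a}$, and $J(f)\ge c\gamma^{2-2a+6\eta}$. This proves the first claim.

*The bump score.* Let $q$ be separated. The leaves of $\mathcal T_{v_0}$ give equality in the third sum of (4), so one of their types contributes at least $c\ell^{-2}$. Let $\mathcal A$ consist of the partner children of all nodes of that type. Write $(m,j)$ for their common type, $v$ for their weight, and $N=|\mathcal A|$. Then $cv_0\le v\le v_0$ and
$$N\lambda^{2j}\ge c\ell^{-2}v^{-b},\qquad\lambda^j\ge\gamma^{(1-b)/2}.\tag{17}$$
The second inequality follows from the first and $N\le1/v$.

Let $\varphi$ equal $1$ within distance $\rho$ of $v$, vanish beyond distance $2\rho$, and be linear in between. Set $f(x)=\varphi(x)-\varphi(-x)$, so that $\Delta=\mathbb E[\varphi(X_+)-\varphi(X_-)]$.

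On $\Omega$, $\varphi(X_\sigma)\ne0$ implies $|v-B_\sigma|\le3\rho\le C\gamma^\eta v$. Here $B_\sigma$ is a signed sum of at most $k$ monomials of degree at most $C\ell$. By Definition 1, some mark then lies in the set $\mathcal N$ of partner children whose type is within a constant $A$ of $(m,j)$.

There are $\binom{m'+j'-1}{m'}$ partner children of type $(m',j')$, so $|\mathcal N|\le\ell^CN$. Consequently
$$\mathbb Ef(X_+)^2\le2\gamma|\mathcal N|+C\gamma^4\le\ell^C\gamma N.\tag{18}$$

By (16), the positive part of $\varphi(X_+)-\varphi(X_-)$ has mean at least $\gamma N\lambda^j/2-C\gamma^4$. On $\Omega$, its negative part is nonzero only if some $u\in\mathcal N$ is marked. For each such $u$ there are two cases.

- *The node $u$ is in the root cluster.* There must be a second mark in $\mathcal T_\varepsilon$, since otherwise $X_-<0$. This case contributes at most $C\gamma\lambda^j\gamma^\eta$.
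- *The node $u$ is outside the root cluster.* By (3), we can fix $s$ with $a<s<(1+b)/2$. The negative part is at most $\min\{1,2U/\rho\}\le(2U/\rho)^s$. The sum in Lemma 1(iii) now involves only marks other than $u$, and these are independent of the mark at $u$. So this case contributes at most $C\gamma^2\rho^{-s}$. By (17), that is at most $C\gamma\lambda^j\gamma^{(1+b)/2-s}$.

Summed over $\mathcal N$, both contributions are $o(\gamma N\lambda^j)$. Since $N\lambda^j\ge1$, we conclude that $\Delta\ge\gamma N\lambda^j/3$, so $f$ is admissible. By (17) and (18),
$$J(f)\ge\ell^{-C}\gamma N\lambda^{2j}\ge\gamma^{1-b+4\eta}.\qquad∎$$

### F. Proof of Theorem 5

Parts (i)–(iii) follow from Theorems 2–4. For (iv), we first check continuity in $q$ at fixed $\gamma$.

The terms of (1) below depth $h$ have expected total weight at most $(1-r\gamma)^h$, so $\mu_\pm$ are weakly continuous in $q$. By Lemma 1(ii) and (5), $g(\xi)\le2\gamma g(q\xi)$ for large $|\xi|$, locally uniformly in $q$. Where $2\gamma<q^2$, this gives $g(\xi)=O(\xi^{-2})$ locally uniformly. Fourier inversion and Scheffé's lemma show that $H(\mu_+,\mu_-)$ is continuous in $q$ there.

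For each integer $h\ge1$, define two sets of weights:

- $\mathcal U_h$ contains $q$ if $H^2(\mu_+,\mu_-)<\gamma^{\beta_1-1/h}$ for some $\gamma<1/h$.
- $\mathcal V_h$ contains $q$ if $J(f)>\gamma^{\beta_0+1/h}$ for some $\gamma<1/h$ and some admissible $f$.

By (9) and continuity, the interior of $\mathcal U_h$ contains every resonant weight. By Appendix E and weak continuity, the interior of $\mathcal V_h$ contains every separated weight. All these interiors are dense, so their intersection is a dense $G_\delta$ set by Baire's theorem. On it, Lemma 2 gives $\limsup\beta(\gamma)\ge\beta_1$ and $\liminf\beta(\gamma)\le\beta_0$. Part (i) gives the reverse inequalities. ∎

### G. Proof of Theorem 6

Let $Z_\sigma=\int_0^TX_\sigma(\tau)\,d\tau$. Given the jump times,
$$Z_\sigma=c_0X_\sigma(0)+\sum_{k\ge1}c_kY_k,$$
where $c_k\ge0$, $c_0>0$, and $\sum_{k\ge0}c_k=T$. In particular, $Z_\sigma$ has no atoms.

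The number of updates of an agent in $[0,T]$ is tight as $n\to\infty$, so Riemann sums extend Theorem 1 to time averages. The threshold of the rule tends to zero by symmetry. Its error is therefore $\min\{\mathbb P(Z_+>0),\mathbb P(Z_+<0)\}$.

The autocovariance of $X_+(\cdot)$ is $e^{-r\tau}\operatorname{Var}X_+$. Hence $\mathbb EZ_+\ge c\gamma T$ and $\operatorname{Var}Z_+\le C\gamma T$, which settles the case $\gamma T\to\infty$.

Now let $\gamma T\to0$, and fix $s\in(a,1)$. Couple all terms as in Lemma 1(iii). Since $c_k^s\le1+c_k$, we get $Z_+\ge Z_-$ and $\mathbb E(Z_+-Z_-)^s\le C\gamma T$.

With probability $1-o(1)$, at least $T/2$ jumps are followed by a holding time of at least $1/2$ inside $[0,T]$. These jumps have $c_k\ge r/2$. Truncate their partners' trees at $\varepsilon=\gamma T/K$, with $K$ a large constant. By (8), with probability $1-o(1)$, at least $T/4$ of these partners are regular and have at least $1/(2\varepsilon)$ live leaves each.

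On that event, $Z_+$ contains at least $K/(8\gamma)$ conditionally independent terms with laws $\mu_\pm$ and coefficients at least $c\varepsilon$. By Lemma 1(ii), its conditional density is at most $C/(\gamma T)$. For every $x>0$, therefore,
$$0\le\mathbb P(Z_+>0)-\mathbb P(Z_->0)\le\frac{Cx}{\gamma T}+\frac{C\gamma T}{x^s}+o(1).$$
Choose $(\gamma T)^{1/s}\ll x\ll\gamma T$. The two probabilities sum to one by symmetry, so both tend to $1/2$. ∎
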